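\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bone}{\boldsymbol 1}
\newcommand{\bzero}{\boldsymbol 0}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
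\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CoVaR}{\mathrm{CoVaR}}
\newcommand{\CTP}{\mathrm{CTP}}

\title{The rank of $k$-wise asymptotically independent Gaussian copulas\\ and risk contagion in factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Gaussian factors can generate any number of pairwise asymptotically independent risks. We ask how many factors are needed for $d$ risks that are \emph{$k$-wise asymptotically independent} in the sense of Das and Fasen-Hartmann. For $k\ge3$ and $\log d$ at least a constant multiple of $\log^2k$, we show that the smallest rank of such a Gaussian copula lies between constant multiples of $k^2\log d/\log k$ and $k^2\log d$. The lower bound makes no assumption on the size or the signs of the correlations. For $k$ above a universal constant, it extends to positive-definite models whose factors explain three quarters of the variance of every difference of two components. In contrast, $2k+1$ suitably chosen non-Gaussian factors suffice for every $d$. The proof rests on a bound for a higher-order version of the non-obtuse sets of Danzer and Gr\"unbaum. Finally, for Gaussian factor models with sufficiently many components, we determine up to a logarithmic factor how many simultaneous extreme losses may be needed to force a further one.
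\end{abstract}

\section{Introduction}\label{sec:intro}

Dependence in large portfolios is usually modeled by a Gaussian copula with a small number of common factors. By a classical result of Sibuya \cite{Sib}, any two components of such a model are asymptotically independent unless they are perfectly correlated. This says little about what happens once several components are extreme together. To describe that situation, Das and Fasen-Hartmann \cite[Definition 4.1]{DF} call a random vector in $\R^d$ with continuous marginals and survival copula $\widehat C$ \emph{$k$-wise asymptotically independent}, for $2\le k\le d$, if
\begin{equation}\label{eq:kai}
\lim_{u\downarrow0}\frac{\widehat C_S(u,\ldots,u)}{\widehat C_{S\setminus\{i\}}(u,\ldots,u)}=0
\qquad\text{whenever } 2\le|S|\le k \text{ and } i\in S.
\end{equation}
Here $\widehat C_S$ is the marginal survival copula of the components in $S$, and $0/0:=0$. The case $k=d$ is \emph{mutual asymptotic independence}. For a Gaussian copula $C^\Sigma$ with positive-definite correlation matrix $\Sigma$, they prove \cite[Theorem 3.9]{DF} that mutual asymptotic independence is equivalent to
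\begin{equation}\label{eq:DF}
\Sigma_S^{-1}\bone>\bzero\qquad\text{for all non-empty } S.
\end{equation}
They also construct Gaussian copulas with every prescribed order $k$ of asymptotic independence. These constructions start from $d-1$ independent variables, so they are far from being factor models.

The notion \eqref{eq:kai} is modeled on classical $k$-wise independence, which is useful largely because it is cheap. For $d\ge k^2$, generating $d$ fair bits that are $k$-wise independent takes only of order $k\log d$ independent bits, and this order is optimal \cite{ABI}. In this paper, we ask the corresponding question for extremes: \emph{how many independent Gaussian factors are needed to generate $d$ risks that are $k$-wise asymptotically independent?}

Let $R(d,k)$ be the smallest rank of a $d\times d$ correlation matrix $\Sigma$ for which $C^\Sigma$ satisfies \eqref{eq:kai}. Sibuya's result gives $R(d,2)\le2$ for every $d$. For higher orders we obtain the following results, in which $c,L>0$ are universal constants.
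\begin{enumerate}[(i)]
\item If $3\le k\le d$ and $\log d\ge L\log^2k$, then
\begin{equation}\label{eq:main}
c\,\frac{k^2\log d}{\log k}\le R(d,k)\le\lceil16k^2\log d\rceil .
\end{equation}
\item For $k$ above a universal constant, the lower bound also holds for the number of factors in a model with noise, provided that the noise accounts for at most a quarter of the variance of each difference of two components.
\item In any such model with $r\ge2$ factors, no perfectly correlated pair and $\log d\ge L\log^2r$, there are $O(1+\sqrt{r\log r/\log d})$ components whose joint extremes force an extreme value of a further component.
\end{enumerate}
Thus the price of $k$-wise asymptotic independence is essentially quadratic in $k$. This is a property of Gaussian factors: a linear model with $2k+1$ suitable heavy-tailed factors is $k$-wise asymptotically independent, however large $d$ is.

Two earlier results are closest to \eqref{eq:main}. The first is the theorem of Danzer and Gr\"unbaum \cite{DG} that a subset of $\R^r$ without obtuse angles has at most $2^r$ points. With the acute sets of Gerencs\'er and Harangi \cite{GH}, it determines $R(d,3)$ up to an additive constant, but it yields no growth in $k$. For a different higher-order generalization, antipodality of rank $k$, the volume argument of \cite{DG} was extended in \cite{NSW} and gives a dimension of order at least $k\log(d/k)$.

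The second is the bound of Alon \cite{Alon}, which gives the left side of \eqref{eq:main} when \emph{all correlations are $O(1/k)$ in absolute value}. Such small correlations provide the upper bound in \eqref{eq:main}, but they are far from necessary for \eqref{eq:kai}. Even under mutual asymptotic independence, correlations can be arbitrarily close to one and can cluster on many scales; see Example~\ref{ex:ar}. Our main point is that these additional models obey the same rank bound.

Condition \eqref{eq:DF} also resembles the exact recovery condition for greedy sparse approximation \cite{Tropp}, for which lower bounds on the dimension are known for particular random matrices \cite{Rauhut}. That condition controls every vector of signs, whereas \eqref{eq:DF} involves only $\bone$.

In Section~\ref{sec:hollow} we translate the problem into geometry and state the main estimate. Section~\ref{sec:rank} contains the bounds on the number of factors, and Section~\ref{sec:risk} their consequences for two measures of risk contagion. We conclude in Section~\ref{sec:concl}. The proofs are collected in the Appendix.

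\subsection*{Notations}
We write $\I_d=\{1,\ldots,d\}$. The symbol $|\cdot|$ stands for the cardinality of a set and for the Euclidean norm of a vector, and $\conv S$ is the convex hull of $S$. The principal submatrix of $\Sigma$ indexed by $S$ is $\Sigma_S$, and inequalities between vectors hold componentwise. For any correlation matrix $\Sigma$, singular or not, $C^\Sigma$ is the distribution function of $(\Phi(Y_1),\ldots,\Phi(Y_d))$, where $\bY\sim N(\bzero,\Sigma)$ and $\Phi$ is the standard normal distribution function. Logarithms without a subscript are natural. The letters $c$, $L$ and $k_0$ denote positive universal constants, which may differ between statements.

\section{Gaussian factor models and hollow sets}\label{sec:hollow}

A correlation matrix of rank $r<d$ is singular. To include the positive-definite matrices of \cite{DF}, we allow a noise term.

\begin{definition}[Factor-driven copula]\label{def:factor}
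A Gaussian copula $C^\Sigma$ is \emph{driven by $r$ factors}, $r\ge1$, if a vector $\bY\sim N(\bzero,\Sigma)$ can be written as $\bY=\Lambda\bX+\bxi$, where $\Lambda\in\R^{d\times r}$, $\bX$ is standard normal in $\R^r$, $\bxi$ is a centered Gaussian vector independent of $\bX$, and
\begin{equation}\label{eq:noise}
\Var(\xi_i-\xi_j)\le\tfrac14\Var(Y_i-Y_j),\qquad i,j\in\I_d .
\end{equation}
\end{definition}

The components of $\bxi$ may be dependent. If $\Sigma$ has rank $r$, we can take $\bxi=\bzero$. Some restriction such as \eqref{eq:noise} is needed, since pure noise with independent components is mutually asymptotically independent.

Let $\Psi$ be the covariance matrix of $\bxi$, and let $v_1,\ldots,v_d$ be the rows of $(\Lambda,\Psi^{1/2})$. These \emph{loading vectors} have unit length and satisfy $\ip{v_i}{v_j}=\Sigma_{ij}$. If $P$ is the projection onto the first $r$ coordinates, then \eqref{eq:noise} says that the set $V$ of loading vectors satisfies
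\begin{equation}\label{eq:P}
|P(x-y)|^2\ge\tfrac34|x-y|^2,\qquad x,y\in V.
\end{equation}

\begin{definition}[Hollow set]
A non-empty finite subset $V$ of a Euclidean space is \emph{$k$-hollow} if, for every $S\subseteq V$ with $1\le|S|\le k$, the smallest closed ball containing $S$ has no point of $V$ in its interior.
\end{definition}

A set is $2$-hollow exactly when it has no obtuse angle. The next proposition links hollowness to extremes.

\begin{proposition}\label{prop:link}
Let $\bY\sim N(\bzero,\Sigma)$, where $\Sigma_{ij}=\ip{v_i}{v_j}$ for distinct unit vectors $v_1,\ldots,v_d$, and let $\ell\ge1$. Then at least one of the following holds.
\begin{enumerate}[(a)]
\item At least $d/2$ of the vectors $v_j$ form an $\ell$-hollow set.
\item There are $J\subseteq\I_d$ with $1\le|J|\le\ell$, an index $i\notin J$ and a number $a>1$ such that the events $\{Y_j>t\ \forall j\in J\}$ have positive probability and
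\[
\lim_{t\to\infty}\P\big(|Y_i/t-a|>\delta\,\big|\,Y_j>t\ \forall j\in J\big)=0\qquad\text{for all }\delta>0.
\]
\end{enumerate}
\end{proposition}

This is a geometric reading of the familiar quadratic program for Gaussian tails; cf.\ \cite{HH,AMS}. The relation between $\Sigma^{-1}\bone$ and circumscribed spheres also appears in the theory of magnitude \cite{AG,Dev}. Alternative (b) rules out $(\ell+1)$-wise asymptotic independence, so our question becomes one about the size of hollow sets. The following theorem is the main estimate of the paper.

\begin{theorem}\label{thm:hollow}
There are universal constants $L$ and $k_0$ with the following property. Let $k\ge k_0$, and let $V$ be a $k$-hollow set satisfying \eqref{eq:P} for an orthogonal projection $P$ of rank $r\ge1$. Then for every $K\in[2,\sqrt k]$,
\begin{equation}\label{eq:hollow}
\log|V|\le L\log k\left(\frac{K^2r}{k^2}+\frac{\log k}{\log K}\right).
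\end{equation}
In particular, \eqref{eq:hollow} holds for every $k$-hollow subset of $\R^r$.
\end{theorem}

The proof is given in Appendix~\ref{app:A}. Since the points of $V$ need not be nearly orthogonal, we replace each point by its residual from the convex hull of at most $k/2$ other points. If $V$ is too large, a moment inequality produces many residuals that are noticeably correlated with a single one. Hollowness confines the corresponding points to a narrower range of distances, and we repeat the argument there. The losses from the moment inequality telescope over the repetitions, which is why only one factor $\log k$ multiplies $r/k^2$. A second argument then combines the different scales of distances in $V$.

\begin{example}[Strong correlation on many scales]\label{ex:ar}
For distinct real numbers $t_1,\ldots,t_d$, put $\Sigma_{ij}=e^{-|t_i-t_j|}$. This matrix is positive definite and satisfies \eqref{eq:DF}; see \cite[Proposition 2.4.13]{Lei}. Hence $C^\Sigma$ is mutually asymptotically independent. All its correlations can be arbitrarily close to one, and the $t_j$ can form clusters within clusters to any depth.
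\end{example}

\section{The number of factors}\label{sec:rank}

We now return to copulas. The proofs for this section are given in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:factors}
There are universal constants $L$ and $k_0$ such that the following hold.
\begin{enumerate}[(a)]
\item Let $k_0\le k\le d$. If a $d$-dimensional Gaussian copula is driven by $r$ factors and is $k$-wise asymptotically independent, then for every $K\in[2,\sqrt k]$,
\[
\log d\le L\log k\left(\frac{K^2r}{k^2}+\frac{\log k}{\log K}\right).
\]
\item Let $2\le k\le d$ and $r\ge16k^2\log d$. Then there is a $k$-wise asymptotically independent $d$-dimensional Gaussian copula whose correlation matrix has rank at most $r$. There is also one that is driven by $r$ factors and has a positive-definite correlation matrix.
\end{enumerate}
\end{theorem}

The choice $K=2$ gives the best dependence on $k$, and larger values of $K$ cover smaller dimensions $d$.

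\begin{corollary}\label{cor:rank}
There are universal constants $c,L>0$ such that the following hold for $3\le k\le d$.
\begin{enumerate}[(a)]
\item If $\log d\ge L\log^2k$, then $R(d,k)$ satisfies \eqref{eq:main}.
\item If $0<\delta\le1$ and $d\ge k^{L/\delta}$, then $R(d,k)\ge c\,k^{2-\delta}\log d/\log k$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:gap}\mbox{}
\begin{enumerate}[(a)]
\item We do not remove the factor $\log k$ between the two sides of \eqref{eq:main}. The same factor separates the known bounds on the dimension needed for $d$ unit vectors with inner products in $[-1/(2k),1/(2k)]$ when $d\to\infty$; see \cite{Alon}. Every such family gives a $k$-wise asymptotically independent copula. Improving the order of our lower bound for all large $d$ would therefore improve the order of Alon's bound for unit vectors, which to our knowledge is an open problem.
\item We have made no attempt to optimize the constants, and those produced by the proof are large. The results describe orders of growth.
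\end{enumerate}
\end{remark}

\subsection{Examples}

\subsubsection{Order three}
For $k=3$, known results on acute sets give an almost exact answer.

\begin{proposition}\label{prop:three}
For $d\ge3$ we have $\log_2d-1\le R(d,3)\le\lceil\log_2d\rceil+2$.
\end{proposition}

\subsubsection{Non-Gaussian factors}
Neither the growth in $d$ nor the quadratic growth in $k$ follows from linearity alone. The following model uses the moment curve for its loadings. Its factors are heavy-tailed and dependent.

\begin{proposition}\label{prop:heavy}
For $2\le k\le d$ there are a matrix $\Lambda\in\R^{d\times(2k+1)}$ and a random vector $\bX$ in $\R^{2k+1}$ such that $\Lambda\bX$ has continuous marginals and is $k$-wise asymptotically independent.
\end{proposition}

\section{Implications for risk contagion in factor models}\label{sec:risk}

Let $\bZ$ be a vector of losses with continuous marginals, and let $\VaR_\gamma(Z_j)$ be the $(1-\gamma)$-quantile of $Z_j$. For $i\notin J$, contagion from $J$ to $i$ is measured in \cite[Section 5]{DF} by
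\begin{align*}
\CTP_\gamma(\bZ_{i|J})&=\P\big(Z_i>\VaR_\gamma(Z_i)\,\big|\,Z_j>\VaR_\gamma(Z_j)\ \forall j\in J\big),\\
\CoVaR_{\gamma_1,\gamma_2}(\bZ_{i|J})&=\inf\big\{z\ge0:\P\big(Z_i>z\,\big|\,Z_j>\VaR_{\gamma_2}(Z_j)\ \forall j\in J\big)\le\gamma_1\big\}.
\end{align*}
It is shown there that $\CTP_\gamma$ can tend to one, and that $\CoVaR$ can outgrow $\VaR$, for specially constructed Gaussian copulas. The next theorem, proved in Appendix~\ref{app:C}, shows that this worst case occurs in \emph{every} sufficiently large factor-driven model without perfectly correlated pairs. Moreover, it occurs for a conditioning set much smaller than the number of factors, once that number is large.

\begin{theorem}\label{thm:risk}
There is a universal constant $L$ with the following property. Let $\bZ\in\R^d$ have continuous marginals and a Gaussian copula $C^\Sigma$ driven by $r\ge2$ factors. Suppose that $\Sigma_{ij}<1$ for $i\ne j$ and that $\log d\ge L\log^2r$. Then there are a non-empty set $J\subseteq\I_d$ and an index $i\notin J$ with
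\begin{equation}\label{eq:J}
|J|\le L\left(1+\sqrt{\frac{r\log r}{\log d}}\right)
\end{equation}
such that the following hold.
\begin{enumerate}[(a)]
\item $\lim_{\gamma\downarrow0}\CTP_\gamma(\bZ_{i|J})=1$.
\item If $Z_i$ is Pareto distributed, there is $\beta>1$ such that for every $\gamma_1\in(0,1)$,
\[
\CoVaR_{\gamma_1,\gamma_2}(\bZ_{i|J})=\VaR_{\gamma_2}(Z_i)^{\beta+o(1)},\qquad\gamma_2\downarrow0.
\]
\end{enumerate}
\end{theorem}

Conversely, for $r\le d$, Theorem~\ref{thm:factors}(b) provides a model driven by $r$ factors in which $\CTP_\gamma(\bZ_{i|J})\to0$ whenever $|J|+1\le\frac14\sqrt{r/\log d}$. Thus \eqref{eq:J} is optimal up to a factor of order $\sqrt{\log r}$.

\section{Conclusion}\label{sec:concl}

Pairwise asymptotic independence costs two Gaussian factors, and order three costs about $\log_2d$ factors. In sufficiently high dimensions, order $k$ costs $k^2\log d$ factors, up to a factor of order $\log k$. The lower bound holds for all correlation structures and, for large $k$, tolerates a fixed proportion of noise. For a modeler, choosing the number of factors therefore also limits the order of asymptotic independence, whatever loadings are fitted afterwards. Besides the logarithmic gap of Remark~\ref{rem:gap}, we leave open the order of $R(d,k)$ when $d$ is a small power of $k$.

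\begin{thebibliography}{99}\small
\bibitem{AMS} Adler, R. J., Moldavskaya, E. and Samorodnitsky, G. (2014). On the existence of paths between points in high level excursion sets of Gaussian random fields. \emph{Ann. Probab.} \textbf{42} 1020--1053.
\bibitem{Alon} Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} \textbf{18} 3--15.
\bibitem{ABI} Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} \textbf{7} 567--583.
\bibitem{AG} Asao, Y. and Gomi, K. (2025). Geometric interpretation of magnitude. arXiv:2510.26118.
\bibitem{Cla} Clarkson, K. L. (2010). Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. \emph{ACM Trans. Algorithms} \textbf{6} Article 63.
\bibitem{DG} Danzer, L. and Gr\"unbaum, B. (1962). \"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V. L. Klee. \emph{Math. Z.} \textbf{79} 95--99.
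\bibitem{DF} Das, B. and Fasen-Hartmann, V. (2024). Asymptotic independence in higher dimensions and its implications on risk management. arXiv:2406.19186.
\bibitem{Dev} Devriendt, K. (2025). The geometry of magnitude for finite metric spaces. arXiv:2510.14684.
\bibitem{FN} Farkas, B. and Nagy, B. (2007). Transfinite diameter, Chebyshev constant and energy on locally compact spaces. arXiv:0704.0859.
\bibitem{GH} Gerencs\'er, B. and Harangi, V. (2019). Acute sets of exponentially optimal size. \emph{Discrete Comput. Geom.} \textbf{62} 775--780.
\bibitem{HH} Hashorva, E. and H\"usler, J. (2002). On asymptotics of multivariate integrals with applications to records. \emph{Stoch. Models} \textbf{18} 41--69.
\bibitem{Lei} Leinster, T. (2013). The magnitude of metric spaces. \emph{Doc. Math.} \textbf{18} 857--905.
\bibitem{NSW} Nasz\'odi, M., Szil\'agyi, Z. and Weiner, M. (2023). Higher rank antipodality. arXiv:2307.16857.
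\bibitem{Rauhut} Rauhut, H. (2008). On the impossibility of uniform sparse reconstruction using greedy methods. \emph{Sampl. Theory Signal Image Process.} \textbf{7} 197--215.
\bibitem{Sib} Sibuya, M. (1960). Bivariate extreme statistics, I. \emph{Ann. Inst. Statist. Math.} \textbf{11} 195--210.
\bibitem{Sid} Sidel'nikov, V. M. (1974). New bounds for densest packing of spheres in $n$-dimensional Euclidean space. \emph{Math. USSR-Sb.} \textbf{24} 147--157.
\bibitem{Tropp} Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory} \textbf{50} 2231--2242.
\bibitem{Welch} Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} \textbf{20} 397--399.
\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:hollow}}\label{app:A}

Put $g(x,y)=\frac12|x-y|^2$. All measures below are finitely supported probability measures. We write $\bar\mu$ for the barycenter of $\mu$ and $f(\mu)=\int f\,d\mu$, and we use the same convention in each argument of $g$. Then $g(\mu,\mu)=\int|x-\bar\mu|^2\,d\mu(x)$ and
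\begin{equation}\label{eq:pot}
g(x,\mu)=\tfrac12|x-\bar\mu|^2+\tfrac12g(\mu,\mu).
\end{equation}
For a non-empty finite set $S$, let $\rho(S)$ be the maximum of $g(\mu,\mu)$ over measures on $S$, and fix a maximizer $\mu_S$. The first-order conditions and \eqref{eq:pot} give $|x-\bar\mu_S|^2\le\rho(S)$ on $S$, with equality on the support of $\mu_S$. For any point $z$ we have $\int|x-z|^2\,d\mu_S(x)=\rho(S)+|z-\bar\mu_S|^2$. Hence the smallest ball containing $S$ has center $\bar\mu_S$ and squared radius $\rho(S)$. Consequently, $V$ is $k$-hollow if and only if every $S\subseteq V$ with $1\le|S|\le k$ satisfies
\begin{equation}\label{eq:H}
g(x,\mu_S)\ge\rho(S)\quad\text{for all }x\in V,\qquad g(x,\mu_S)=\rho(S)\quad\text{for all }x\in S.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:link}]
Choose a hyperplane through the origin that contains no $v_j$. One of its open sides contains a set $V$ of at least $d/2$ of the vectors. Suppose that $V$ is not $\ell$-hollow. Then some $v_i$ lies in the interior of the smallest ball containing a set $S=\{v_j:j\in J\}\subseteq V$ with $|J|\le\ell$. Replacing $S$ by the support of $\mu_S$ does not change the ball, so we may assume $i\notin J$.

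Put $m=\bar\mu_S$, which is not zero by the choice of $V$. We have $\rho(S)=1-|m|^2$, so every unit vector $v$ satisfies
\[
|v-m|^2-\rho(S)=2\big(|m|^2-\ip vm\big).
\]
With $x^*=m/|m|^2$, it follows that $\ip{v_j}{x^*}\ge1$ for $j\in J$ and that $a:=\ip{v_i}{x^*}>1$.

Write $Y_j=\ip{v_j}{\boldsymbol G}$ with $\boldsymbol G$ standard normal, and let $Q=\{x:\ip{v_j}x>1\ \forall j\in J\}$. This set is open and contains $\lambda x^*$ for every $\lambda>1$. Integrating the Gaussian density over small balls in $Q$ near $x^*$ gives
\[
\liminf_{t\to\infty}t^{-2}\log\P(\boldsymbol G\in tQ)\ge-|x^*|^2/2.
\]
Every $x\in Q$ has $\ip mx>1$, and therefore $|x|^2\ge|x^*|^2+|x-x^*|^2$. Thus
\[
\P\big(\boldsymbol G\in tQ,\ |\boldsymbol G/t-x^*|>\delta\big)\le\P\big(|\boldsymbol G|^2\ge t^2(|x^*|^2+\delta^2)\big)=e^{-t^2(|x^*|^2+\delta^2+o(1))/2}.
\]
So $\boldsymbol G/t\to x^*$ in conditional probability given $\boldsymbol G\in tQ$, which proves (b).
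\end{proof}

\subsection{Auxiliary results}

For the rest of this appendix, $V$ is $k$-hollow with $k\ge4$ and satisfies \eqref{eq:P}. Both properties are preserved by dilations. Distances, separation and diameters within $V$ always refer to $g$. Part (b) of the next lemma is a version of Frostman's maximum principle (see, e.g., \cite{FN}) for measures with few atoms.

\begin{lemma}\label{lem:basic}\mbox{}
\begin{enumerate}[(a)]
\item The function $g$ is a metric on $V$, and $\rho(A)\le\diam A\le2\rho(A)$ for non-empty $A\subseteq V$.
\item If a measure $\nu$ on $V$ has at most $k$ atoms, then $g(\cdot,\nu)$ attains its minimum over $V$ at an atom of $\nu$.
\item For non-empty $A\subseteq V$ and $x\in V$, we have $\rho(A)\le\frac k{k-1}\max_{y\in A}g(x,y)$.
\item Let $S\subseteq V$ with $1\le|S|<k$, and let $y\in V\setminus S$ have distance at least $2\diam S$ from $S$. Then $\mu_{S\cup\{y\}}(y)\ge1/3$.
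\item The positive values of $g$ on $V$ meet at most $15r$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $S=\{y,z\}$, the measure $\mu_S$ is uniform and $\rho(S)=g(y,z)/2$. So \eqref{eq:H} is the triangle inequality, and $\diam A\le2\rho(A)$. The bound $\rho(A)\le\diam A$ is immediate from the definition.

(b) Take a counterexample $\nu$ whose support $S$ is as small as possible. There is $x\in V$ with $g(x,\nu)<g(z,\nu)$ for all $z\in S$. By \eqref{eq:H}, $\nu\ne\mu_S$. Let $\theta\in(0,1)$ be maximal with $\nu\ge\theta\mu_S$, and put $\nu'=(\nu-\theta\mu_S)/(1-\theta)$. Since $g(x,\mu_S)\ge g(z,\mu_S)$ for $z\in S$, we have $g(x,\nu')<g(z,\nu')$ for all $z\in S$. But $\nu'$ has a smaller support, a contradiction.

(c) The empirical measure $\hat\mu$ of $k$ independent samples from $\mu_A$ satisfies $\E g(\hat\mu,\hat\mu)=(1-1/k)\rho(A)$. Hence some $S\subseteq A$ with $|S|\le k$ has $\rho(S)\ge(1-1/k)\rho(A)$. By \eqref{eq:H}, $\rho(S)\le g(x,\mu_S)\le\max_{y\in A}g(x,y)$.

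(d) Write $\mu=\mu_{S\cup\{y\}}=\theta\delta_y+(1-\theta)\nu$ with $\nu$ a measure on $S$, and put $D=g(y,\nu)>0$. Then $g(\nu,\nu)\le D/2$, and \eqref{eq:H} gives
\[
(1-\theta)D=g(y,\mu)=g(\nu,\mu)\le\theta D+(1-\theta)D/2.
\]
Hence $\theta\ge1/3$.

(e) The triangle inequality for $g$ says that $V$ has no obtuse angle. So $0\le\ip{y-x'}{x-x'}\le|x-x'|^2$ for $x,x',y\in V$, and therefore
\[
|\ip{x-x'}{y-y'}|\le|x-x'|^2,\qquad x,x',y,y'\in V.
\]
Consider the $m$ intervals that are met and whose index $j$ lies in a given residue class modulo $5$. For each of them choose a pair of points with distance in that interval. Let $e_1,\ldots,e_m$ be the differences of these pairs, ordered by length and then normalized. Before normalization, successive lengths differ by a factor of at least $4$, so $|\ip{e_i}{e_j}|\le4^{-|i-j|}$. The Gram matrix, and hence $\sum_ie_ie_i^\top$, has operator norm at most $5/3$. By \eqref{eq:P},
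\[
\tfrac34m\le\tr\Big(P\sum_ie_ie_i^\top\Big)\le\tfrac53r.
\]
Thus $m\le3r$ for each of the five residue classes.
\end{proof}

The next lemma describes the residual of a point from a small convex hull.

\begin{lemma}\label{lem:res}
Let $x\in V$, and let $u$ be a measure with support $T\subseteq V\setminus\{x\}$, where $|T|<k$. Suppose that $\bar u$ is the point of $\conv T$ nearest to $x$. Put
\[
w=x-\bar u,\qquad\phi=g(\cdot,u)-g(\cdot,x).
\]
\begin{enumerate}[(a)]
\item If $x\in S\subseteq V$ and $|S|\le k$, then $\phi(\mu_S)\ge0$, with equality when $T\subseteq S$.
\item There is $b\ge0$ such that $\phi(y)=\ip{y-\bar u}w-b$ for all $y$. Moreover, $\phi=-b$ on $T$.
\item We have $|w|^2\ge g(x,u)$ and $|Pw|^2\ge|w|^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:H}, since $\phi(\mu_S)=g(u,\mu_S)-\rho(S)$.

By \eqref{eq:pot}, the formula in (b) holds with $b=\frac12(|w|^2-g(u,u))$. The nearest point property gives $\ip{z-\bar u}w\le0$ for $z\in T$. These numbers have $u$-average zero, so they all vanish. Applying (a) to $S=T\cup\{x\}$ now yields $b=\mu_S(x)|w|^2\ge0$.

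For (c), note that $g(x,u)=\phi(x)=|w|^2-b\le|w|^2$. By Jensen's inequality and \eqref{eq:P},
\[
|w-Pw|^2\le\tfrac14\int|x-z|^2\,du(z)=\tfrac12g(x,u)\le\tfrac12|w|^2.\qedhere
\]
\end{proof}

The following lemma is a variant of the tensor power argument of \cite{Welch,Sid,Alon}.

\begin{lemma}\label{lem:mom}
Let $0<\sigma\le1/50$ and $p=2\lceil2000\sigma^2r\rceil+2$. Let $w_1,\ldots,w_N$ be vectors with $|w_i|^2\le8$ and $|Pw_i|^2\ge1/4$. Then there are $s\in[\sigma,8]$ and an index $j$ such that
\[
\big|\{i:\ip{w_i}{w_j}\ge s\}\big|\ge(\sigma/s)^pN .
\]
The index $i=j$ is not excluded from the count.
\end{lemma}

\begin{proof}
Let $w,w'$ be independent uniform choices from the list, and put $W=\ip w{w'}$ and $t=\lceil2000\sigma^2r\rceil$. For every integer $m\ge1$,
\begin{equation}\label{eq:tensor}
\E W^m=|\E w^{\otimes m}|^2\ge|\E(Pw)^{\otimes m}|^2=\E\ip{Pw}{Pw'}^m\ge0 .
\end{equation}
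The second moment matrix $\Gamma$ of the symmetric tensor $(Pw)^{\otimes t}$ has trace at least $4^{-t}$ and rank at most $\binom{r+t-1}t\le(e(r+t)/t)^t$. Hence
\[
\E W^{2t}\ge\tr\Gamma^2\ge\frac{(\tr\Gamma)^2}{\operatorname{rank}\Gamma}\ge\Big(\frac t{16e(r+t)}\Big)^t\ge(5\sigma)^{2t},
\]
where we used $t/(r+t)\ge2000\sigma^2/1.8$. Put $q=2t+1=p-1$. Since $q$ is odd and $\E W^q\ge0$ by \eqref{eq:tensor}, the positive part of $W$ satisfies
\[
\E W_+^q\ge\tfrac12\E|W|^q\ge\tfrac12(5\sigma)^q>(2\sigma)^q .
\]
If we had $\P(W\ge s)<(\sigma/s)^{q+1}$ for all $s\ge\sigma$, then
\[
\E W_+^q\le\sigma^q+\int_\sigma^\infty qs^{q-1}(\sigma/s)^{q+1}\,ds=(1+q)\sigma^q\le(2\sigma)^q .
\]
So $\P(W\ge s)\ge(\sigma/s)^p$ for some $s\ge\sigma$, and $s\le8$ because $W\le8$. Averaging over $w'$ gives the index $j$.
\end{proof}

\subsection{Sets with a single scale}

Fix $K\in[2,\sqrt k]$ and put
\[
n=\lfloor k/2\rfloor,\qquad h=\lfloor n/2\rfloor,\qquad\eps=40/k,\qquad\sigma=100K\eps .
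\]
We take $k_0$ so large that $k\ge k_0$ implies $\sigma\le1/50$ and $8/n+5/h\le\eps$. With $p$ as in Lemma~\ref{lem:mom}, we have
\begin{equation}\label{eq:par}
8/\sigma\le k,\qquad p=O(1+K^2r/k^2).
\end{equation}
Here and below, implied constants are universal.

Call a non-empty set $A\subseteq V$ \emph{$\tau$-narrow} if there is $\lambda>0$ such that $g(x,y)\ge\lambda$ for all distinct $x,y\in A$ and $\rho(A)\le(1+\tau)\lambda$. A single point is $\tau$-narrow for every $\tau\ge0$.

\begin{lemma}\label{lem:reduce}
Let $A$ be $\tau$-narrow, where $\sigma\le\tau\le1$. Then there are $s\in[\sigma,8]$ and a $\tau'$-narrow set $A'\subseteq A$ with
\[
\tau'=\frac\sigma K\max\Big\{1,\frac\tau s\Big\}\qquad\text{and}\qquad|A|\le2k^4(s/\sigma)^p|A'| .
\]
\end{lemma}

\begin{proof}
If $|A|\le2k$, any single point of $A$ serves as $A'$. Assume $|A|>2k$, and dilate so that $\lambda=1$. Then $\rho(A)\le1+\tau\le2$, and $1\le g(x,y)\le4$ for distinct $x,y\in A$.

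\smallskip
\emph{Step 1: a residual for each point.} We use a standard sparse approximation argument of Maurey and Frank--Wolfe type; cf.\ \cite{Cla}. Fix $x\in A$. Let $f_j$ be the minimum of $|x-\bar u|^2$ over measures $u$ on $A\setminus\{x\}$ with at most $j$ atoms, and let $f_\infty$ be the minimum without this restriction. Sampling $h$ points from an unrestricted minimizer gives $f_h\le f_\infty+2/h$. So there is $j$ with $h\le j<2h$ and $f_j-f_{j+1}\le2/h^2$.

Let $u_x$ attain $f_j$, and let $T_x$ be its support. Then $|T_x|\le n$, and Lemma~\ref{lem:res} applies. We denote its objects by $w_x$, $\phi_x$ and $b_x$, and note that $1\le|w_x|^2\le8$. For $y\in A\setminus\{x\}$,
\[
f_{j+1}\le\Big|w_x-\frac{y-\bar u_x}h\Big|^2\le f_j-\frac2h\ip{y-\bar u_x}{w_x}+\frac8{h^2}.
\]
Hence $\phi_x(y)\le5/h-b_x$. Since $\phi_x(x)\le8-b_x$, we obtain
\begin{equation}\label{eq:one}
\phi_x(\nu)\le\eps-b_x\qquad\text{for every measure $\nu$ on $A$ with }\nu(x)\le1/n .
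\end{equation}

Every $n$-point set $U\subseteq A$ contains a point $x$ with $\mu_U(x)\le1/n$. By \eqref{eq:one} and Lemma~\ref{lem:res}(a), this point has $b_x\le\eps$. Thus $A_0=\{x\in A:b_x\le\eps\}$ misses fewer than $n$ points of $A$, and $|A_0|\ge|A|/2$.

Let $x,y\in A_0$ and $z\in T_y$. Then $g(z,u_y)=g(z,y)-b_y\ge1-\eps$. Averaging over $z$ gives $g(u_y,u_y)\ge1-\eps$, and the same holds for $u_x$. Testing the definition of $\rho(A)$ with $\frac12(u_x+u_y)$ gives $g(u_x,u_y)\le1+2\tau+\eps$. Since $\eps\le\tau$, we conclude that
\begin{equation}\label{eq:centers}
g(u_x,u_y)-g(z,u_y)\le4\tau,\qquad x,y\in A_0,\ z\in T_y .
\end{equation}

\smallskip
\emph{Step 2: many correlated residuals.} By Lemma~\ref{lem:res}(c) and Lemma~\ref{lem:mom}, there are $s\in[\sigma,8]$ and $y\in A_0$ such that $\ip{w_x}{w_y}\ge s$ for at least $(\sigma/s)^p|A|/2$ points $x\in A_0$. Let $B$ consist of those points that lie outside $T_y\cup\{y\}$. Then
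\begin{equation}\label{eq:count}
(\sigma/s)^p|A|/2\le|B|+k .
\end{equation}
If $B$ is empty, a single point again serves as $A'$, so assume it is not. Lemma~\ref{lem:res}(b) gives $\ip{w_x}{w_y}=\phi_x(y)-\phi_x(u_y)$. By \eqref{eq:one},
\begin{equation}\label{eq:neg}
\phi_x(u_y)\le\eps-s\le-s/2,\qquad x\in B .
\end{equation}

Divide $[1,\infty)$ into consecutive half-open intervals of length $\eps$. Classify the points $x\in B$ by three data: a nearest point of $T_y$, the interval containing the distance from $x$ to $T_y$, and the interval containing $g(x,u_y)$. There are at most $n(3/\eps+1)^2\le k^3$ classes. Let $B'$ be a largest class, and let $z_0\in T_y$ and $[D,D+\eps)$ be its first two data. Then $D\ge1$. Put
\[
\eta=\eps\max\{1,\tau/s\}\le\eps/\sigma\le1/200,\qquad\lambda'=D(1-49\eta).
\]

\smallskip
\emph{Step 3: every $n$-point set $U\subseteq B'$ has $\rho(U)\ge\lambda'$.} Put $\theta=6\eps/s\le1/2$ and
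\[
\nu=(1-\theta)\mu_U+\theta u_y .
\]
This measure has at most $2n\le k$ atoms. On $U$ we have $g(\cdot,\nu)=(1-\theta)\rho(U)+\theta g(\cdot,u_y)$, which varies by at most $\eps$ by the choice of the classes. Choose $x\in U$ with $\mu_U(x)\le1/n$. By \eqref{eq:one} and \eqref{eq:neg},
\[
g(u_x,\nu)-g(x,\nu)=\phi_x(\nu)\le\eps-\theta s/2=-2\eps .
\]
So $g(u_x,\nu)$ is smaller than every value of $g(\cdot,\nu)$ on $U$. By Lemma~\ref{lem:basic}(b), the minimum of $g(\cdot,\nu)$ over $V$ is therefore attained at some $z\in T_y$. In particular, $g(z,\nu)\le g(u_x,\nu)$. Together with \eqref{eq:centers}, this gives
\[
g(z,\mu_U)-g(u_x,\mu_U)\le\frac\theta{1-\theta}\big(g(u_x,u_y)-g(z,u_y)\big)\le8\theta\tau\le48\eta .
\]
Here $g(z,\mu_U)\ge D$, while $g(u_x,\mu_U)=\rho(U)+\phi_x(\mu_U)\le\rho(U)+\eps$. Thus $\rho(U)\ge D-49\eta\ge\lambda'$.

\smallskip
\emph{Step 4: extracting $A'$.} No point $x\in V$ has distance less than $\lambda'$ from $n$ points of $B'$. Indeed, such a set $U$ of $n$ points would have $\rho(U)\le g(x,\mu_U)<\lambda'$ by \eqref{eq:H}. Hence a maximal $\lambda'$-separated subset $A'$ of $B'$ has $|A'|\ge|B'|/n$. Lemma~\ref{lem:basic}(c), applied at $z_0$, gives
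\[
\rho(A')\le\tfrac k{k-1}(D+\eps)\le D(1+3\eta)\le(1+100\eta)\lambda' .
\]
As $100\eta=\tau'$, the set $A'$ is $\tau'$-narrow. Finally, $|B|+k\le k^3n|A'|+k\le k^4|A'|$, and \eqref{eq:count} completes the proof.
\end{proof}

\begin{proposition}\label{prop:narrow}
The largest size $H$ of a $1$-narrow subset of $V$ satisfies
\[
\log H=O\Big(\Big(p+\frac{\log k}{\log K}\Big)\log k\Big).
\]
\end{proposition}

\begin{proof}
Start with a $1$-narrow set $A^{(0)}$ of size $H$ and with $\tau_0=1$. As long as $\tau_j\ge\sigma$, apply Lemma~\ref{lem:reduce} to $A^{(j)}$ to obtain $s_j$, $\tau_{j+1}$ and $A^{(j+1)}$. We have $\tau_{j+1}\le\tau_j/K$. So the process stops, with $\tau_m<\sigma$, after $m\le1+\log k/\log K$ steps.

For $j\le m-2$ we have $\tau_{j+1}\ge\sigma>\sigma/K$. Therefore $\tau_{j+1}=\sigma\tau_j/(Ks_j)$, and $s_j/\sigma\le\tau_j/\tau_{j+1}$. These ratios telescope, and \eqref{eq:par} gives
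\[
\prod_{j=0}^{m-1}\frac{s_j}\sigma\le\frac1{\tau_{m-1}}\cdot\frac8\sigma\le k^2 .
\]
Hence $H\le(2k^4)^mk^{2p}|A^{(m)}|$.

To bound $|A^{(m)}|$, dilate so that its separation parameter is $\lambda=1$, and let $z$ be the center of its smallest enclosing ball. For distinct $x,y\in A^{(m)}$,
\[
\ip{x-z}{y-z}\le1+\tau_m-g(x,y)<\sigma,\qquad|P(x-y)|^2\ge3/2 .
\]
By the second inequality, at most one point has $|P(x-z)|<1/2$. Apply Lemma~\ref{lem:mom} to the vectors $x-z$ of the other points. By the first inequality, the count in that lemma is at most one. So $|A^{(m)}|\le1+(8/\sigma)^p\le1+k^p$, and the claim follows.
\end{proof}

\subsection{Combining the scales}

\begin{proof}[Proof of Theorem \ref{thm:hollow}]
\emph{Step 1: a doubling property.} Let $A\subseteq V$ have at least two points. A maximal $\rho(A)/2$-separated subset of $A$ is $1$-narrow. By Lemma~\ref{lem:basic}(c), $A$ is therefore a union of at most $H$ sets $A'$ with $\rho(A')\le\frac23\rho(A)$. We repeat this four times and use Lemma~\ref{lem:basic}(a), noting that $2(2/3)^4<1/2$. With $M=H^4$, we obtain:
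\begin{equation}\label{eq:double}
\text{every }A\subseteq V\text{ is a union of at most $M$ sets of diameter at most }\tfrac12\diam A .
\end{equation}

\smallskip
\emph{Step 2: separated groups.} We may assume $|V|\ge n$. We select sets $G_1,\ldots,G_N$ successively. As long as at least $n$ points of $V$ remain, let $G_i$ be a set of $n$ remaining points of least diameter, and call this diameter $\ell_i$. Then delete all remaining points at distance less than $4\ell_i$ from $G_i$.

The set deleted in round $i$ has diameter at most $9\ell_i$. By \eqref{eq:double}, it is a union of at most $M^4$ sets of diameter less than $\ell_i$. Each of these has fewer than $n$ points, by the minimality of $\ell_i$. Hence
\begin{equation}\label{eq:VN}
|V|\le(N+1)nM^4 .
\end{equation}

Choose $x_i\in G_i$ with $\mu_{G_i}(x_i)\le1/n$. Let $u_i$ be a measure on $G_i\setminus\{x_i\}$ whose barycenter is the point of $\conv(G_i\setminus\{x_i\})$ nearest to $x_i$. Let $T_i$, $w_i$, $\phi_i$ and $b_i$ be as in Lemma~\ref{lem:res}. The nearest point property gives $\phi_i\le-b_i$ on all of $G_i\setminus\{x_i\}$. Therefore
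\begin{equation}\label{eq:bi}
0\le\phi_i(\mu_{G_i})\le|w_i|^2/n-b_i .
\end{equation}

If $m_i$ is the distance from $x_i$ to $G_i\setminus\{x_i\}$, then $m_i\le|w_i|^2\le2m_i$, by Lemma~\ref{lem:res}(c) and the choice of $u_i$. By Lemma~\ref{lem:basic}(e), the numbers $\ell_i$ meet at most $15r$ dyadic intervals, and the numbers $|w_i|^2$ at most $30r$. So there is an index set $I$ with
\begin{equation}\label{eq:NI}
N\le450r^2|I|
\end{equation}
on which both dyadic intervals are constant. Dilate so that $1\le|w_i|^2<2$ for $i\in I$. For distinct $i,j\in I$, the distance between $G_i$ and $G_j$ is at least $4\min\{\ell_i,\ell_j\}\ge2\ell_i$.

Let $i,j\in I$ be distinct, let $y\in G_j$, and put $\mu=\mu_{T_i\cup\{x_i,y\}}$. Lemma~\ref{lem:basic}(d) gives $\mu(y)\ge1/3$. Since $\phi_i\ge-b_i$ on $T_i\cup\{x_i\}$, Lemma~\ref{lem:res}(a) gives
\[
0=\phi_i(\mu)\ge\mu(y)\phi_i(y)-(1-\mu(y))b_i .
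\]
With \eqref{eq:bi}, we conclude that
\begin{equation}\label{eq:far}
\phi_i(y)\le2b_i\le4/n,\qquad i,j\in I,\ i\ne j,\ y\in G_j .
\end{equation}

\smallskip
\emph{Step 3: counting the groups.} By Lemma~\ref{lem:res}(c), Lemma~\ref{lem:mom} and \eqref{eq:par}, there are $j\in I$ and $I'\subseteq I\setminus\{j\}$ with
\begin{equation}\label{eq:II}
|I|\le k^p(|I'|+1)
\end{equation}
such that $\phi_i(x_j)-\phi_i(u_j)=\ip{w_i}{w_j}\ge\sigma$ for all $i\in I'$. By \eqref{eq:far}, $\phi_i(u_j)\le4/n-\sigma\le-\sigma/2$. Thus for each $i\in I'$ we can choose $y\in G_j$ with $\phi_i(y)\le-\sigma/2$.

Classify the points $x_i$, $i\in I'$, by this point $y$ and by the dyadic interval $[D,2D)$ containing $g(x_i,y)$. There are at most $15rn$ classes, and each has diameter at most $4D$. By \eqref{eq:double}, each class splits into at most $M^3$ parts of diameter at most $D/2$.

Suppose that one part contains a set $U$ of $n$ points, and put $\mu=\mu_{U\cup\{y\}}$. Then $\mu(y)\ge1/3$ by Lemma~\ref{lem:basic}(d), and $\mu(x_i)\le1/n$ for some $x_i\in U$. We have $\phi_i(x_i)\le2$, and \eqref{eq:far} bounds $\phi_i$ on the rest of $U$. Lemma~\ref{lem:res}(a) now gives
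\[
0\le\phi_i(\mu)\le\frac2n+\frac4n-\frac\sigma6<0,
\]
a contradiction. So every part has fewer than $n$ points, and $|I'|\le15rn^2M^3$.

Combining this with \eqref{eq:VN}, \eqref{eq:NI} and \eqref{eq:II} yields $|V|=O(r^3k^{p+3}H^{28})$. Since $\log r\le r/k^2+2\log k$, the bound \eqref{eq:hollow} follows from Proposition~\ref{prop:narrow} and \eqref{eq:par}.
\end{proof}

\section{Proofs of Section \ref{sec:rank}}\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:factors}]
(a) Pairwise asymptotic independence implies that the loading vectors are distinct. Apply Proposition~\ref{prop:link} with $\ell=k-1$. In alternative (b), the ratio in \eqref{eq:kai} for $S=J\cup\{i\}$ would tend to one. Hence at least $d/2$ loading vectors form a $(k-1)$-hollow set, and this set satisfies \eqref{eq:P}. The claim follows from Theorem~\ref{thm:hollow} with the parameters $k-1$ and $\min\{K,\sqrt{k-1}\}$, after enlarging the constants.

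(b) Let $v_1,\ldots,v_d$ be independent and uniform on $\{-r^{-1/2},r^{-1/2}\}^r$. For $i\ne j$, Hoeffding's inequality gives
\[
\P\big(|\ip{v_i}{v_j}|>1/(2k)\big)\le2e^{-r/(8k^2)}\le2d^{-2}.
\]
By a union bound, there is a correlation matrix $\Sigma$ of rank at most $r$ whose off-diagonal entries are at most $1/(2k)$ in absolute value. For $|S|\le k$, write $\Sigma_S=\boldsymbol I+F$, where $\boldsymbol I$ is the identity matrix. The maximum absolute row sum of $F$ is $\|F\|_\infty<1/2$. So $\Sigma_S$ is positive definite, and
\[
\|\Sigma_S^{-1}\bone-\bone\|_\infty\le\frac{\|F\|_\infty}{1-\|F\|_\infty}<1 .
\]
By \eqref{eq:DF}, every $k$-dimensional marginal of $C^\Sigma$ is mutually asymptotically independent, which is \eqref{eq:kai}.

The same argument applies to the positive-definite matrix $\frac78\Sigma+\frac18\boldsymbol I$. For this matrix, take $\bxi$ with covariance $\frac18\boldsymbol I$. Then $\Var(\xi_i-\xi_j)=1/4$ and $\Var(Y_i-Y_j)\ge1$ for $i\ne j$, so \eqref{eq:noise} holds.
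\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
A correlation matrix of rank $r$ is the Gram matrix of unit vectors in $\R^r$. If $C^\Sigma$ is $3$-wise asymptotically independent, then by Proposition~\ref{prop:link} at least $d/2$ of these vectors form a set without obtuse angles. Such a set has at most $2^r$ points \cite{DG}, which gives the lower bound.

By \cite{GH}, for $m\ge2$ the space $\R^m$ contains $2^{m-1}+1$ points of which any three form an acute triangle. Take $m=\lceil\log_2d\rceil+1$ and $d$ such points $x_1,\ldots,x_d$, and put
\[
v_j=\big(\delta x_j,\sqrt{1-\delta^2|x_j|^2}\big)\in\R^{m+1}.
\]
For small $\delta>0$, any three of the $v_j$ are linearly independent and form an acute triangle. Let $\Sigma$ be the Gram matrix of the $v_j$. For linearly independent unit vectors, $\Sigma_S^{-1}\bone$ is a positive multiple of the barycentric coordinates of their circumcenter, since the circumcenter is the projection of the origin onto their affine hull. These coordinates are positive for points, segments and acute triangles. Now \eqref{eq:DF} applies to every three-dimensional marginal.
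\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
The upper bound in (a) is Theorem~\ref{thm:factors}(b). For $3\le k<k_0$, both lower bounds follow from $R(d,k)\ge R(d,3)\ge\log_2d-1$, if $c$ is small enough.

For $k\ge k_0$, apply Theorem~\ref{thm:factors}(a) with $K=2$ in case (a), and with $K=\max\{2,k^{\delta/2}\}$ in case (b). In the latter case, $K^2\le4k^\delta$ and $\log k/\log K\le2/\delta$. In both cases, the assumption on $d$ with a large enough constant makes the term not involving $r$ at most $\frac12\log d$. Rearranging gives the claims.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:heavy}]
Let $\mathcal S$ be the family of sets $S\subseteq\I_d$ with $1\le|S|\le k$. For $S\in\mathcal S$, the polynomial
\[
q_S(x)=1-2\prod_{i\in S}(x-i)^2
\]
has degree at most $2k$, equals $1$ on $S$, and is at most $-1$ on $\I_d\setminus S$. Choose $S$ uniformly from $\mathcal S$. Given $S$, let $\zeta\ge1$ satisfy $\P(\zeta>t\mid S)=t^{-|S|}$ for $t\ge1$. Let $\bX$ be the coefficient vector of $\zeta q_S$, and let $\Lambda$ have the rows $(1,j,\ldots,j^{2k})$, $j\in\I_d$.

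Then $\bZ=\Lambda\bX$ has the components $Z_j=\zeta q_S(j)$, whose distributions are continuous. For $J\in\mathcal S$ and $t\ge1$,
\[
\P(Z_j>t\ \forall j\in J)=\frac1{|\mathcal S|}\sum_{S\in\mathcal S,\,S\supseteq J}t^{-|S|}.
\]
In particular, all marginal tails agree on $[1,\infty)$. The right side is asymptotic to $t^{-|J|}/|\mathcal S|$ as $t\to\infty$, and \eqref{eq:kai} follows.
\end{proof}

\section{Proofs of Section \ref{sec:risk}}\label{app:C}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Let the integer $k_0$ be as in Theorem~\ref{thm:hollow}, and let $L_1$ be a large constant to be chosen. Assume $\log d\ge2L_1\log^2r$, and put
\[
\ell=\max\Big\{k_0,\Big\lceil\sqrt{L_1r\log r/\log d}\,\Big\rceil\Big\}.
\]
Then $\ell\le\max\{k_0,r\}$, so $\log\ell=O(\log r)$ with a constant that does not depend on $L_1$. The loading vectors are distinct because $\Sigma_{ij}<1$ for $i\ne j$. If at least $d/2$ of them formed an $\ell$-hollow set, then Theorem~\ref{thm:hollow} with $K=2$ would give
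\[
\log(d/2)=O\Big(\frac{r\log r}{\ell^2}+\log^2r\Big)=O\Big(\frac{\log d}{L_1}\Big).
\]
This is false once $L_1$ is a large enough universal constant. Hence alternative (b) of Proposition~\ref{prop:link} holds for some $J$, $i$ and $a>1$. Since $|J|\le\ell$, the bound \eqref{eq:J} holds for a suitable $L\ge2L_1$.

Let $F_j$ be the distribution function of $Z_j$, and put $Y_j=\Phi^{-1}(F_j(Z_j))$, so that $\bY\sim N(\bzero,\Sigma)$. With $t=\Phi^{-1}(1-\gamma)$, the events $\{Z_j>\VaR_\gamma(Z_j)\}$ and $\{Y_j>t\}$ agree almost surely. As $a>1$, part (a) follows.

For (b), let $1-F_i(z)=z^{-\alpha}$ for $z\ge1$, so that $Z_i=(1-\Phi(Y_i))^{-1/\alpha}$. Put $t=\Phi^{-1}(1-\gamma_2)$, and let $q_t$ be the conditional $(1-\gamma_1)$-quantile of $Y_i$ given $Y_j>t$ for all $j\in J$. Proposition~\ref{prop:link}(b) gives $q_t/t\to a$. Therefore
\[
\frac{\log\CoVaR_{\gamma_1,\gamma_2}(\bZ_{i|J})}{\log\VaR_{\gamma_2}(Z_i)}=\frac{\log(1-\Phi(q_t))}{\log(1-\Phi(t))}\longrightarrow a^2,\qquad\gamma_2\downarrow0,
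\]
which is (b) with $\beta=a^2$.
\end{proof}

\end{document}
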